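\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\begin{document}

\title{Edge Versus Cloud Control over Fog:\\ The Break-Even Reliability and Its Quadratic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how reliable an edge controller must be in order to match a cloud controller whatever the disturbances. The plant is linear, time-invariant and fully observed, its cost is a long-run quadratic average, and its input is zero when no control arrives. The edge answers at once, but only with probability $p$, independently across slots. The cloud never fails, but answers once every $M$ slots with latency $M$. The edge is said to dominate if its optimum cost is no larger for every stable, measured disturbance model. We give a frequency-domain condition for dominance. It is also necessary for left-invertible plants that the cloud can stabilize, and for such plants with one input it gives the break-even reliability in closed form. We then consider all plants of order at most $n\le M-2$ with no poles outside the unit circle. The reliability $\bar p$ needed for this class is at most $(n+1)^2/M$, and $-\log(1-\bar p)\sim n^2/M$ when $n\to\infty$ and $n/M\to0$. The results are illustrated on a drone model.
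\end{abstract}

\section{Introduction}

A fog network lets a designer choose where a feedback controller runs. A device near the plant responds quickly but is sometimes occupied, whereas a cloud service is dependable but slow. Inaltekin, Gorlatova and Chiang \cite{IGC} modeled this choice with a reliability $p$ and a round-trip latency $M$. A distinctive feature of their model is that requests are spaced by the round trip, so that latency also lowers the rate of control actions. They derived the optimum linear-quadratic (LQ) controllers and observed, with the support of drone simulations, that latency is the more critical parameter.

Their recursions rank two endpoints once the plant and the disturbance statistics are given. A placement, however, often has to be chosen before the disturbances are known, and a service provider may know little about the plant. We therefore ask: \emph{what reliability guarantees that an undelayed edge endpoint is at least as good as a perfectly reliable cloud with latency $M$?}

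Counting control actions suggests $p=1/M$. Since a plant of order $n$ can need $n$ actions to reach a given state, one might guess $n/M$ instead. The worst-case scale turns out to be $n^2/M$. For time-invariant, fully observed plants with long-run average cost, our contributions are the following.
\begin{itemize}
\item We show that outages and latency can be compared as two surcharges on the control weight, one constant and one frequency dependent. If the first is the smaller at every frequency, the edge is at least as good under all stable, measured disturbance models. The converse holds for left-invertible plants that the cloud can stabilize (Theorem \ref{thm:crit}). For such plants with one input, the break-even reliability is an explicit integral (Theorem \ref{thm:formula}).
\item For any number of inputs and $M\ge n+2$, we give a sufficient reliability that depends only on $n$, $M$ and the unstable poles. Without poles outside the unit circle, it is at most $(n+1)^2/M$ (Theorem \ref{thm:upper}).
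\item For the latter class, we prove that this bound on $-\log(1-p)$ is sharp up to a factor $1+O(\log(n+1)/n)$, uniformly in $M\ge n+2$. When $2\le M\le n$, no reliability below one serves the whole class (Theorem \ref{thm:law}).
\end{itemize}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} sets up the model. Sections \ref{sec:known} and \ref{sec:unknown} treat a given plant and a class of plants, respectively. Section \ref{sec:uv} considers a drone, and Section \ref{sec:end} concludes. Two longer arguments are placed in the appendices.

\section{Related Work}\label{sec:related}

Our results are connected to studies of latency-reliability tradeoffs and to the theory of control over erasure channels. In the first group, Demirel et al. \cite{Demirel} co-designed controllers and deadline-constrained forwarding, and proved that the LQ cost is monotone in reliability at a fixed deadline. Gatsis et al. \cite{Gatsis} optimized the code length for remote estimation, and Liu et al. \cite{Liu} bounded the control cost in terms of latency, rate and reliability. Crossovers between cloud-only and hybrid strategies are computed for particular systems in \cite{EdgeCloud}. Like \cite{IGC}, these works evaluate performance for a given plant and noise model. We seek a ranking that holds for all disturbance models, and then for all plants of a given order. We are not aware of an earlier result of this kind.

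In the second group, the modified Riccati recursion for lossy actuation is classical \cite{Imer,Schenato}. So is the single-input stabilizability condition $1-p<\mu^{-2}$, where $\mu$ is the product of the moduli of the unstable poles \cite{Elia,Schenato}. Reading an outage as an extra control weight is a form of the known equivalence between erasure channels and signal-to-noise constraints \cite{Elia,Silva}. The stabilizability condition is empty for plants such as integrator chains. Theorem \ref{thm:formula} identifies the term that must be added to it when the goal is to match a slower controller.

Several of our tools are borrowed. Alias decompositions are standard in sampled-data control \cite{ChenFrancis}. Polynomials with prescribed zeros and small norm underlie the endpoint inequalities for exponential sums of Hal\'asz, K\'os, Denisov and Erd\'elyi; see \cite{Erdelyi}. Lemma \ref{lem:pred} is a discrete inequality of that type, with a constant corresponding to the one anticipated in \cite{Erdelyi}. We prove it in full, but use it only as a tool and claim no priority for it. Our extremal plants come from the Darboux--Crum transformation \cite{Crum}. The scale $n^2/M$ is familiar from the growth of polynomials between equally spaced points \cite{CR}.

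\section{Edge and Cloud Control over Fog}\label{sec:model}

\subsection{System Model}

We use the time-invariant, fully observed form of the model in \cite{IGC}:
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,
\end{equation}
with stage cost $x_k^\top Qx_k+u_k^\top Ru_k$. A \emph{plant} is a real quadruple $(A,B,Q,R)$ with $B\ne0$, $Q\succeq0$, $R\succ0$, $(A,B)$ stabilizable and $(Q^{1/2},A)$ detectable. Its \emph{order} $n$ is the degree of the minimal polynomial of $A$ on the reachable subspace, which is at most the state dimension. We put $\mu=\prod\max(1,|\lambda|)$, the product being over the $n$ roots of this polynomial.

\begin{definition}
An \emph{environment} adds a term $E\xi_k$ to the right side of \eqref{eq:plant}, where $\xi_{k+1}=F\xi_k+\eta_k$, $\xi_0=0$, and $F$ has spectral radius below one. The pairs $(w_k,\eta_k)$ are i.i.d.\ with zero mean and any finite covariance $W$. The vector $\xi_k$, which may be absent, is measured and carries no cost.
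\end{definition}

With state $(x_k,\xi_k)$, a plant in an environment is again of the form \eqref{eq:plant}, and its reachable part is unchanged. We use the same letters for this augmented system.

The \emph{edge} is ON in each slot with probability $p\in(0,1)$, independently of everything else. When ON, it sees the current state and chooses $u_k$. Otherwise $u_k=0$. The \emph{cloud} has latency $M\ge2$ and never fails. It chooses $u_{jM}$, $j\ge1$, from the states at times $0,M,\dots,(j-1)M$, and all other inputs are zero. These are the perfectly and imperfectly matched controllers of \cite{IGC}.

\subsection{Cost Comparison Problem}

Let $J_{\rm E}(p)$ and $J_{\rm C}(M)$ be the limits, possibly infinite, of the optimum $N$-stage costs divided by $N$. Each controller is optimized for the environment at hand.

\begin{definition}
The edge \emph{dominates} the cloud on a plant if $J_{\rm E}(p)\le J_{\rm C}(M)$ in every environment.
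\end{definition}

For $X\succeq0$, define
\[
\mathcal R_X(K)=Q+A^\top KA-A^\top KB(R+X+B^\top KB)^{-1}B^\top KA .
\]
We use the following standard facts \cite{AM}, which also hold for complex data. The map $\mathcal R_X(K)$ is monotone in $K\succeq0$ and in $X$. Its iterates from zero increase to its unique positive semidefinite fixed point $P_X$, which is stabilizing. The least noiseless cost from $x$ with control weight $R+X$ is $x^\top P_Xx$. Finally, trajectories of finite cost are square summable.

The recursion in \cite[Theorem 1]{IGC} multiplies the last term of $\mathcal R_0$ by $p$. Indexed by the number of remaining stages, it can be written as
\begin{equation}\label{eq:edge}
K_0=0,\quad \Sigma_t=\frac{1-p}{p}(R+B^\top K_tB),\quad K_{t+1}=\mathcal R_{\Sigma_t}(K_t),\quad J_{\rm E}(p)=\lim_{t\to\infty}\tr(K_tW).
\end{equation}
Here $x^\top K_tx$ is the least expected noiseless $t$-stage cost of the edge. By induction, $K_t$ and $\Sigma_t$ are nondecreasing. The \emph{outage surcharge} $\Sigma_t$ depends only on the reachable part, and hence not on the environment.

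For the cloud, let $c_\phi(x)\in[0,\infty]$ be the least noiseless infinite-horizon cost from $x$ when inputs are allowed only at times $\phi,\phi+M,\phi+2M,\dots$.

\begin{lemma}\label{lem:cloud}
If $W=\sum_l y_ly_l^\top$, then $J_{\rm C}(M)=\frac1M\sum_{\phi=M}^{2M-1}\sum_l c_\phi(y_l)$.
\end{lemma}
\begin{IEEEproof}
Decompose the states and inputs of a policy into their means and their martingale increments with respect to the noise. These components are orthogonal, so their costs add. The increment due to $w_t$ is a noiseless trajectory that starts from $w_t$ at time $t+1$. Its inputs vanish unless $M$ divides $k$ and $k\ge t+1+M$. Minimizing each increment separately gives a lower bound on the cost.

Superposing the optimum responses attains this bound, and the cloud can implement the superposition. Indeed, all noises that first affect the sample $x_{jM}$ are answered by the same linear function of their contributions to $x_{jM}$. The sum of these contributions is determined by $x_{jM}$, $x_{(j-1)M}$ and $u_{(j-1)M}$.

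As $t$ varies, the wait for the first allowed input cycles through $M,\dots,2M-1$. The finite-horizon values are quadratic forms, and they increase to $c_\phi$ by a diagonal argument, since $R\succ0$. Averaging over $t$ completes the proof.
\end{IEEEproof}

\section{Break-Even Reliability for a Given Plant}\label{sec:known}

Write $\av f=\frac1{2\pi}\int_0^{2\pi}f\,d\omega$, $\hat u(\omega)=\sum_ku_ke^{-i\omega k}$ and $\zeta=e^{2\pi i/M}$. Call $\omega$ \emph{regular} if no $e^{i\omega}\zeta^j$ is an eigenvalue of $A$. With $G(\omega)=(e^{i\omega}I-A)^{-1}B$, define
\begin{equation}\label{eq:phi}
\Psi_0=G^*QG,\qquad \Psi=R+\Psi_0,\qquad \Phi(\omega)=\sum_{j=1}^{M-1}\Psi\Big(\omega+\frac{2\pi j}M\Big).
\end{equation}
We call $\Phi$ the \emph{latency surcharge}. To apply a tone at frequency $\omega$, the cloud must also apply its $M-1$ aliases, and $\Phi(\omega)$ is their cost. It does not depend on the environment either.

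Our necessity statements use two conditions:
\begin{itemize}
\item[(C1)] The plant is left invertible, i.e., $\Psi_0(\omega)$ is nonsingular for some $\omega$.
\item[(C2)] The cloud can stabilize it, i.e., $(A^M,A^{M-1}B)$ is stabilizable.
\end{itemize}

\subsection{Any Number of Inputs}

\begin{theorem}\label{thm:crit}
The edge dominates the cloud if
\begin{equation}\label{eq:crit}
\Sigma_t\preceq\Phi(\omega)\quad\text{for all $t$ and all regular $\omega$}.
\end{equation}
Under (C1) and (C2), this condition is also necessary.
\end{theorem}
\begin{IEEEproof}
\emph{Sufficiency.} Fix an environment. By \eqref{eq:crit}, $\Sigma_t$ increases to some $\Sigma\preceq\Phi(\omega)$. Induction in \eqref{eq:edge} gives $K_t\preceq P_\Sigma$, so $J_{\rm E}\le\tr(P_\Sigma W)$. By Lemma \ref{lem:cloud}, it suffices to show that $\frac1M\sum_\phi c_\phi(x)\ge x^\top P_\Sigma x$ for every $x$.

We may assume that the left side is finite. For each $\phi$, take an admissible trajectory $(x^\phi,u^\phi)$ from $x$ of finite cost, and put
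\[
(x^{(j)},u^{(j)})=\frac1M\sum_{\phi=M}^{2M-1}\zeta^{j\phi}(x^\phi,u^\phi),\qquad j=0,\dots,M-1 .
\]
These are square-summable trajectories. By Parseval's identity, their costs sum to the average cost of the $(x^\phi,u^\phi)$. Since $u_k^\phi=0$ unless $k\equiv\phi\pmod M$, we have $u^{(j)}_k=\zeta^{jk}u^{(0)}_k$.

For $j\neq0$ the initial state is zero, so $\hat x^{(j)}=G\hat u^{(j)}$ almost everywhere. The costs of these $M-1$ trajectories therefore sum to
\[
\av{\hat u^{(0)*}\,\Phi\,\hat u^{(0)}}\ \ge\ \sum_k u_k^{(0)\top}\Sigma\, u_k^{(0)} .
\]
Adding the cost of $(x^{(0)},u^{(0)})$ to the right side gives the cost of a trajectory from $x$ under the control weight $R+\Sigma$. This is at least $x^\top P_\Sigma x$.

\emph{Necessity.} Suppose that $X=\Sigma_{t_0}\not\preceq\Phi(\omega_0)$. This is an open condition on $\omega_0$, so by (C1) we may assume $\Psi_0(\omega_0)\succ0$. For Hermitian $Y\succeq0$, define $\Theta_Y(\omega)$ by
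\begin{equation}\label{eq:theta}
v^*\Theta_Y(\omega)v=\min_c\big\{(v+c)^*\Psi_0(\omega)(v+c)+c^*(R+Y)c\big\}.
\end{equation}
Then $0\preceq\Theta_Y\preceq R+Y$, and $\Theta_Y^{-1}=\Psi_0^{-1}+(R+Y)^{-1}$ near $\omega_0$. Since inversion reverses the order, some complex $v$ satisfies
\begin{equation}\label{eq:gap}
v^*\Theta_X(\omega_0)v>v^*\Theta_{\Phi(\omega_0)}(\omega_0)v .
\end{equation}

Let $\lambda=re^{i\omega_0}$ with $r<1$. Take the environment with $\xi\in\mathbb C\cong\mathbb R^2$, $F\xi=\lambda\xi$, $E\xi=B\re(v\xi)$, $w_k=0$, and $\eta_k$ of covariance $(1-r^2)I_2$. Combine the responses to $\xi_0=1$ and $\xi_0=-i$ as real and imaginary parts. The sum of their costs is then the cost of one complex trajectory
\begin{equation}\label{eq:forced}
x_{k+1}=Ax_k+B(u_k+v\lambda^k),\qquad x_0=0 .
\end{equation}

For the edge, $K_{t_0+t}\succeq\mathcal R_X^t(0)$, so $J_{\rm E}\ge\tr(P_XW)$. Apply Parseval's identity to \eqref{eq:forced} and minimize at each frequency. This gives
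\[
J_{\rm E}\ \ge\ \av{\frac{1-r^2}{|1-\lambda e^{-i\omega}|^2}\,v^*\Theta_X(\omega)v}.
\]
The right side is a Poisson integral, and it tends to the left side of \eqref{eq:gap} as $r\uparrow1$.

For the cloud, let $c$ attain \eqref{eq:theta} at $\omega_0$ with $Y=\Phi(\omega_0)$. For $r$ near one, set
\begin{align*}
\tilde u_k&=\lambda^k\sum_{j=0}^{M-1}\zeta^{j(k-\phi)}c,\\
\tilde x_k&=\lambda^k\Big[(\lambda I-A)^{-1}B(v+c)+\sum_{j=1}^{M-1}\zeta^{j(k-\phi)}(\lambda\zeta^jI-A)^{-1}Bc\Big].
\end{align*}
This pair solves the recursion in \eqref{eq:forced}, and $\tilde u_k=0$ unless $k\equiv\phi\pmod M$. Cross terms cancel when its cost is averaged over $\phi$. Hence $1-r^2$ times the average cost tends to the right side of \eqref{eq:gap}.

To obtain an admissible response from $x_0=0$, apply no input before time $\phi$. At the allowed times, apply $\tilde u_k$ plus a fixed stabilizing feedback on $x_k-\tilde x_k$, which exists by (C2). The difference from $(\tilde x,\tilde u)$ has bounded cost as $r\uparrow1$. By the triangle inequality and Lemma \ref{lem:cloud}, $\limsup_{r\uparrow1}J_{\rm C}$ is at most the right side of \eqref{eq:gap}. Thus $J_{\rm C}<J_{\rm E}$ for $r$ near one.
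\end{IEEEproof}

\subsection{A Single Input}

We now examine one input direction at a time. For a complex vector $v\ne0$, restrict the plant to inputs proportional to $v$ and to the subspace reachable from $b=Bv$. Let $A_v$ be the restriction of $A$. This subspace is cyclic, so the characteristic polynomial of $A_v$ divides the minimal polynomial that defines $n$.

For $s>0$, let $P^v_s$ be the Riccati solution of the restricted plant with control weight $v^*Rv+s$, and let $A_{v,s}$ be its closed-loop matrix. Put
\[
S(s)=v^*Rv+s+b^*P_s^vb,\qquad D(z)=\det(I-zA_v),\qquad D_s(z)=\det(I-zA_{v,s}).
\]
Both polynomials have degree at most $n$ and constant term one. (If $b=0$, both equal one.) The return-difference identity \cite{AM} reads
\begin{equation}\label{eq:rd}
v^*\Psi(\omega)v+s=S(s)\,\big|D_s(z)/D(z)\big|^2,\qquad z=e^{-i\omega}.
\end{equation}

\begin{lemma}\label{lem:dir}
If $(1-p)S(s)\le s$, then $v^*\Sigma_tv\le s$ for all $t$.
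\end{lemma}
\begin{IEEEproof}
Let $K_t^v$ and $\sigma_t$ be the iterates \eqref{eq:edge} of the restricted plant. If $K_t^v\preceq P_s^v$, then $\sigma_t\le\frac{1-p}p(S(s)-s)\le s$, and so $K_{t+1}^v\preceq P_s^v$. Hence $\sigma_t\le s$ for all $t$. Restricting the inputs cannot lower the optimum cost from $b$, so $v^*\Sigma_tv\le\sigma_t$.
\end{IEEEproof}

\begin{theorem}\label{thm:formula}
Consider a single-input plant satisfying (C1) and (C2). Let $\Phi_{\min}\ge(M-1)R$ be the infimum of $\Phi$ over regular $\omega$. Then the edge dominates the cloud if and only if $p\ge p^\star$, where
\begin{equation}\label{eq:formula}
\log\frac1{1-p^\star}=2\log\mu+\frac1{2\pi}\int_0^{2\pi}\log\Big(1+\frac{\Psi(\omega)}{\Phi_{\min}}\Big)d\omega .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Take $v=1$. Jensen's formula gives $\av{\log|D_s|}=0$ and $\av{\log|D|}=\log\mu$. By \eqref{eq:rd},
\[
S(s)/s=\mu^2\exp\av{\log(1+\Psi/s)} .
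\]
This ratio decreases in $s$ and equals $1/(1-p^\star)$ at $s=\Phi_{\min}$. If $p\ge p^\star$, Lemma \ref{lem:dir} with $s=\Phi_{\min}$ gives \eqref{eq:crit}.

Conversely, \eqref{eq:crit} implies that $\Sigma_t$ increases to some $s\in(0,\Phi_{\min}]$. The iterates $K_t^v$ are then bounded by $P_s^v$ and converge to a fixed point, which must be $P_s^v$. Passing to the limit in \eqref{eq:edge} gives $S(s)/s=1/(1-p)$, so $p\ge p^\star$. Theorem \ref{thm:crit} completes the proof.
\end{IEEEproof}

The first term of \eqref{eq:formula} is the known price of stabilization. The second is the further price of matching the cloud. Evaluating it needs only the frequency response of the plant.

\section{Break-Even Reliability for Plants of a Given Order}\label{sec:unknown}

\subsection{A Sufficient Reliability}

The following polynomial inequality is proved in Appendix \ref{app:pred}.

\begin{lemma}\label{lem:pred}
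Let $|a_1|,\dots,|a_m|\le1$ and let $d\ge0$ be an integer. There is a polynomial $q$ of degree at most $d$ with $q(0)=1$ such that, on $|z|=1$,
\[
\Big\langle|q(z)|^2\prod_{l=1}^m|1-a_lz|^2\Big\rangle\le\frac{d!\,(d+2m)!}{((d+m)!)^2}.
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Consider a plant of order $n\le M-2$ with any number of inputs. The edge dominates the cloud whenever
\begin{equation}\label{eq:upper}
\frac1{1-p}\ge\mu^2\,\Gamma(n,M),\qquad \Gamma(n,M)=\prod_{l=1}^{n+1}\frac{M+l-1}{M-l}.
\end{equation}
In particular, if $\mu=1$, then $p\ge(n+1)^2/M$ suffices.
\end{theorem}
\begin{IEEEproof}
Fix a regular $\omega$ and a complex $v\ne0$. Put $s=v^*\Phi(\omega)v>0$ and $z_j=e^{-i\omega}\zeta^{-j}$. On the unit circle, $|1-\lambda z|=|\lambda|\,|1-z/\bar\lambda|$ for $\lambda\neq0$. We use this to reflect the unstable factors of $D$, and pad with $a_l=0$ if needed. Lemma \ref{lem:pred}, with $m=n+1$ and $d=M-n-2$, then gives $q$ such that
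\[
V(z)=D(z)(1-z/z_0)q(z)\quad\text{satisfies}\quad\av{|V|^2}\le\mu^2\Gamma(n,M).
\]
Both $V$ and $VD_s/D$ are polynomials of degree at most $M-1$. Hence the mean of $|V|^2$ over $z_0,\dots,z_{M-1}$ is $\av{|V|^2}$, and the mean of $VD_s/D$ is its constant term, which is one. Since $V(z_0)=0$, the Cauchy--Schwarz inequality and \eqref{eq:rd} give
\[
1\le\av{|V|^2}\frac1M\sum_{j=1}^{M-1}\Big|\frac{D_s(z_j)}{D(z_j)}\Big|^2
=\av{|V|^2}\frac{v^*\Phi(\omega)v+(M-1)s}{M\,S(s)}=\av{|V|^2}\frac{s}{S(s)} .
\]
By \eqref{eq:upper}, $(1-p)S(s)\le s$. Lemma \ref{lem:dir} yields $v^*\Sigma_tv\le v^*\Phi(\omega)v$, which is \eqref{eq:crit}. The last claim follows from
\[
\frac1{\Gamma(n,M)}=\prod_{l=1}^{n+1}\Big(1-\frac{2l-1}{M+l-1}\Big)\ge1-\frac{(n+1)^2}M .
\]
\end{IEEEproof}

{\bf Virtual Controller Placement:} Condition \eqref{eq:upper} certifies the edge without reference to the zeros, the cost weights or the disturbances. It also applies to the Markov ON--OFF endpoint of \cite{IGC}, with $p$ taken as the smaller of the two transition probabilities into ON. Such an endpoint can use each ON slot with probability $p/\Pr\{\text{ON}\mid\text{past}\}$, and the slots used are then i.i.d.\ with probability $p$.

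\subsection{Sharpness}

Let $\bar p(n,M)$ be the least $p_0\in[0,1]$ such that, for all $p\in(p_0,1)$, the edge dominates on every plant of order at most $n$ with $\mu=1$. For $M>n$, define
\[
L(n,M)=\sum_{l=1}^n\log\frac{M+l}{M-l},\qquad\text{so that}\qquad \frac{n(n+1)}M\le L(n,M)\le\frac{n(n+1)}{M(1-n^2/M^2)} .
\]

\begin{theorem}\label{thm:law}
If $2\le M\le n$, then $\bar p(n,M)=1$. If $M\ge n+2$, then
\begin{equation}\label{eq:law}
L(n,M)-\frac nM\log(2n+4)\ \le\ \log\frac1{1-\bar p(n,M)}\ \le\ L(n,M)+\log\frac M{M-n-1}.
\end{equation}
The middle term is therefore $\big(1+O(\log(n+1)/n)\big)L(n,M)$, uniformly in $M\ge n+2$. The lower bounds already hold for single-input plants with all poles at $1$, in environments with two states.
\end{theorem}
\begin{IEEEproof}
The right side of \eqref{eq:law} equals $\log\Gamma(n,M)$, which increases with $n$. The upper bound is thus Theorem \ref{thm:upper}.

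For the lower bounds, take a minimal realization $(A,B,C)$ of $f(z)/(z-1)^n$, where $f\ne0$ is a real polynomial of degree below $n$, and put $Q=C^\top C$. Then $\mu=1$ and (C1) holds. So does (C2), because the unipotent matrix $A$ is a polynomial in $A^M$. Letting $\omega\to0$ in \eqref{eq:phi} gives
\begin{equation}\label{eq:phimin}
\Phi_{\min}\le(M-1)R+\sum_{j=1}^{M-1}\Psi_0(2\pi j/M).
\end{equation}
If $M\le n$, choose $f=1+z+\dots+z^{M-1}$. The sum in \eqref{eq:phimin} vanishes, and \eqref{eq:formula} gives $p^\star\to1$ as $R\downarrow0$.

If $M\ge n+2$, Appendix \ref{app:plant} constructs $f$ such that
\begin{equation}\label{eq:target}
\sum_{j=1}^{M-1}\Psi_0\Big(\frac{2\pi j}M\Big)\le\frac{M^2}{2n+1},\qquad
\av{\log\Big(1+\frac{2n+1}{M^2}\Psi_0\Big)}\ge L(n,M)-\frac nM\log\frac{4(n+1)^2}{2n+1}.
\end{equation}
Since $4(n+1)^2/(2n+1)<2n+4$, the lower bound in \eqref{eq:law} follows from \eqref{eq:formula}, \eqref{eq:phimin} and monotone convergence, for all small $R>0$. The environments in the proof of Theorem \ref{thm:crit} have two states.

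Finally, $-\log(1-y)/y$ is increasing and $(n+1)/M\le(n+1)/(n+2)$. Hence $\log\frac M{M-n-1}\le\frac{n+2}M\log(n+2)$. Comparing both error terms in \eqref{eq:law} with $L\ge n(n+1)/M$ gives the uniform estimate.
\end{IEEEproof}

In particular,
\[
M\to\infty,\quad n^2/M\to c\in(0,\infty)\qquad\Longrightarrow\qquad\bar p(n,M)\to1-e^{-c}.
\]
This locates the range in which the observation of \cite{IGC} holds for all plants with $\mu=1$. For $n\ll\sqrt M$, an edge endpoint that is almost always OFF still matches a flawless cloud. For $n\gg\sqrt M$, some plants and environments favor the cloud unless the outage probability is exponentially small in $n^2/M$, and for $n\ge M$ no positive outage probability is safe.

\section{Drone Control over Fog}\label{sec:uv}

Consider the vehicle of \cite[Section VII]{IGC}, without the deterministic way-point drift. With $h=\Delta t>0$ and $\alpha>0$, each of its two axes has
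\[
A=\begin{pmatrix}1&h\\0&1\end{pmatrix},\quad B=\begin{pmatrix}h\\1\end{pmatrix},\quad Q=\begin{pmatrix}1&0\\0&\alpha\end{pmatrix},\quad R=\alpha .
\]
Here $n=2$, $\mu=1$, and (C1) and (C2) hold. For the whole vehicle both surcharges are multiples of $I_2$, so by Theorem \ref{thm:crit} its break-even reliability is that of one axis.

With $y=4\sin^2(\omega/2)$, we have $\Psi=\alpha+\alpha/y+h^2/y^2$. On a given grid of aliases, $\Phi$ is least when the omitted frequency is the one nearest to zero. On $|\omega|\le\pi/M$ it is even and convex. The classical sums of $\csc^2$ and $\csc^4$ therefore give
\[
\Phi_{\min}=\Phi(0)=\alpha(M-1)+\frac{\alpha(M^2-1)}{12}+\frac{h^2(M^2-1)(M^2+11)}{720}.
\]
Write $y^2(\Phi_{\min}+\Psi)=|b_0+b_1z+b_2z^2|^2$, with $b_0>0$ and no zeros in the closed unit disc. Then $b_0b_2=\Phi_{\min}+\alpha$. Evaluating at $z=\pm1$ gives $b_0+b_2=2\beta$, where $4\beta=h+\sqrt{16\Phi_{\min}+20\alpha+h^2}$. Theorem \ref{thm:formula} becomes
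\[
p^\star=1-\frac{\Phi_{\min}}{\big(\beta+\sqrt{\beta^2-\Phi_{\min}-\alpha}\big)^2}.
\]
For fixed $h$ and $\alpha$, it follows that $Mp^\star\to\sqrt2\cdot720^{1/4}\approx7.33$ as $M\to\infty$. Theorem \ref{thm:upper} gives $Mp^\star\le9$ from the order alone. Table \ref{tab:uv} lists some values. Matching the cloud's rate of control actions is far from enough to guarantee its performance.

\begin{table}[h]
\centering
\caption{Reliability at which the edge dominates, for the drone with $\alpha=0.1$ and $h=1$.}\label{tab:uv}
\begin{tabular}{|l|c|c|c|c|c|}\hline
Cloud latency $M$&3&5&10&20&50\\\hline
Equal rate of actions, $1/M$&0.333&0.200&0.100&0.050&0.020\\\hline
Exact threshold $p^\star$&0.853&0.731&0.509&0.305&0.136\\\hline
Guarantee $1-1/\Gamma(2,M)$&--&0.886&0.618&0.371&0.166\\\hline
\end{tabular}
\end{table}

\section{Conclusions and Future Work}\label{sec:end}

We have compared an unreliable edge with a slow cloud by expressing both impairments as surcharges on the control weight. Under (C1) and (C2), this gives the exact break-even reliability of a single-input plant. For plants without poles outside the unit circle, it shows that the worst-case threshold passes from near zero to near one when the order is about $\sqrt M$.

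Several questions remain. Dominance is a guarantee over all environments, and the adverse environments we construct are narrowband. In one fixed environment the edge may break even earlier, and we have not quantified the cost gap below the threshold. Theorem \ref{thm:law} leaves out the case $M=n+1$. We have also not treated partial observations, or actuators that hold or buffer their inputs.

\appendices
\section{Proof of Lemma \ref{lem:pred}}\label{app:pred}

Put $z=e^{i\omega}$. For a nonzero weight $w\ge0$, let $e_d(w)$ be the minimum of $\av{|q|^2w}$ over $\deg q\le d$ with $q(0)=1$. It is a ratio of positive Toeplitz determinants, and hence a smooth function of finitely many Fourier coefficients of $w$.

We recall some standard facts \cite{Simon}. Let $q$ be the minimizer, and let $q^\#$ be the monic polynomial equal to $z^d\bar q$ on the circle. In $L^2(w)$, $q$ is orthogonal to $z,\dots,z^d$, and $q^\#$ is orthogonal to $1,\dots,z^{d-1}$. Moreover,
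\begin{equation}\label{eq:lev}
e_{d+1}=(1-|\alpha_d|^2)\,e_d,\qquad \alpha_de_d=\av{gw},\qquad g=zq^\#\bar q .
\end{equation}
By Szeg\H o's theorem, $e_d(w)$ decreases to $\exp\av{\log w}$.

\emph{Step 1: a family of weights.} Fix an integer $H\geq1$, put $\delta=m/H$, and consider
\[
w(\omega)=\prod_{l=1}^H|e^{i\omega}-e^{i\theta_l}|^{2\delta}.
\]
Let $\bar e_d$ be the maximum of $e_d$ over the torus of angles $\theta_l$. All these weights have $\av{\log w}=0$, so $\bar e_d\to1$ by Dini's theorem.

Put $\kappa_l=\cot((\omega-\theta_l)/2)$. Each factor of $w$ is bounded and absolutely continuous. Hence $\kappa_lw$ is integrable, $dw/d\omega=\delta\sum_l\kappa_lw$, and $\partial w/\partial\theta_l=-\delta\kappa_lw$ in $L^1$. Now fix angles that maximize $e_d$. Stationarity gives
\begin{equation}\label{eq:stat}
\av{|q|^2\kappa_lw}=0\qquad\text{for all }l.
\end{equation}

\emph{Step 2: a bound on $\alpha_d$ at the maximum.} Fix $l$ and put $b=e^{i\theta_l}$. Then $1-i\kappa_l=2z/(z-b)$ and $z(1+i\kappa_l)=-b(1-i\kappa_l)$. If $\deg f\le d$, the polynomial $z(f(z)-f(b))/(z-b)$ lies in the span of $z,\dots,z^d$. Therefore
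\[
\av{f\bar q(1-i\kappa_l)w}=f(b)\,\nu,\qquad\text{where }\nu=\av{\bar q(1-i\kappa_l)w}.
\]
The choice $f=q$ and \eqref{eq:stat} give $q(b)\nu=e_d$. The choice $f=q^\#$, together with $|q^\#(b)|=|q(b)|$, then gives
\begin{equation}\label{eq:unit}
\big|\av{g(1+i\kappa_l)w}\big|=|q^\#(b)\nu|=e_d .
\end{equation}

With primes denoting derivatives in $z$, we have $dg/d\omega=iz(zq^\#)'\bar q-iq^\#\overline{q'}$. The polynomial $z(zq^\#)'-(d+1)zq^\#$ lies in the span of $z,\dots,z^d$, and $\deg q'<d$. By orthogonality, $\av{w\,dg/d\omega}=i(d+1)\alpha_de_d$. Integration by parts turns this into $(d+1)\alpha_de_d=i\delta\sum_l\av{g\kappa_lw}$. Adding $m\alpha_de_d=\delta\sum_l\av{gw}$, we obtain
\[
(d+m+1)\,\alpha_de_d=\delta\sum_{l=1}^H\av{g(1+i\kappa_l)w}.
\]
By \eqref{eq:unit}, $|\alpha_d|\le m/(d+m+1)$.

\emph{Step 3: iteration.} From \eqref{eq:lev},
\[
\bar e_d\le\frac{(d+m+1)^2}{(d+1)(d+2m+1)}\,\bar e_{d+1}.
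\]
The numbers $C_d=d!\,(d+2m)!/((d+m)!)^2$ satisfy this relation with equality and tend to one. Thus $\bar e_d/C_d$ is nondecreasing with limit one, and $\bar e_d\le C_d$.

\emph{Step 4: approximation.} For $|a|\le1$, $\log|1-az|$ is the mean of $\log|z-e^{i\theta}|$ under the harmonic measure at $\bar a$, which is a point mass if $|a|=1$. Let $H\to\infty$, and choose the angles so that masses $\delta$ at the points $e^{i\theta_l}$ converge weakly to the sum of these measures for $a_1,\dots,a_m$.

Each Fourier coefficient of $\log w$ then converges to that of $\log\prod_l|1-a_lz|^2$, and for $k\ne0$ the $k$th is bounded by $m/|k|$. So the logarithms converge in $L^2$. All the weights are at most $4^m$, so they converge in $L^1$. The bound $e_d\le C_d$ passes to the limit. \hfill$\blacksquare$

\section{The Plant in Theorem \ref{thm:law}}\label{app:plant}

Let $\theta=\omega/2\in(0,\pi)$, $x=\cot\theta$ and $T=1+x^2=\csc^2\theta$. Thus $\av\cdot$ is the mean over $\theta\in(0,\pi)$. Primes now denote derivatives in $\theta$.

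\emph{Step 1: construction.} For $1\le k\le n$, put $\gamma_k=\sqrt{M^2-k^2}$ and define
\begin{equation}\label{eq:up}
\psi_0=e^{iM\theta},\qquad \gamma_k\psi_k=\psi_{k-1}'-kx\psi_{k-1}.
\end{equation}
With $\partial=d/d\theta$, we have
\[
(\partial+kx)(\partial-kx)=\partial^2-k(k-1)T+k^2,\qquad(\partial-kx)(\partial+kx)=\partial^2-k(k+1)T+k^2 .
\]
Induction gives $\psi_k''=(k(k+1)T-M^2)\psi_k$ and
\begin{equation}\label{eq:down}
\psi_k'+kx\psi_k=-\gamma_k\psi_{k-1}.
\end{equation}
Equations \eqref{eq:up} and \eqref{eq:down} imply $\im(\bar\psi_k\psi_k')=\im(\bar\psi_{k-1}\psi_{k-1}')=M$ and
\begin{equation}\label{eq:sq}
\big(|\psi_k|^2+|\psi_{k-1}|^2\big)'=-2kx\big(|\psi_k|^2-|\psi_{k-1}|^2\big).
\end{equation}

Write $\psi_k=e^{iM\theta}Y_k(x)$. Then $Y_0=1$ and
\[
\gamma_kY_k=(iM-kx)Y_{k-1}-(1+x^2)\,dY_{k-1}/dx .
\]
So $Y_k$ is a polynomial of degree $k$ with real leading coefficient $\prod_{l\le k}(1-2l)/\gamma_l$, and $Y_k(-x)=(-1)^k\overline{Y_k(x)}$ for real $x$. Put $Y=Y_n$ and
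\[
\Psi_0(\omega)=T\,\big(\im Y(x)\big)^2 .
\]
This is a polynomial in $T$ of degree at most $n$ without constant term. It is nonzero, since $\arg Y$ is strictly monotone by Step 4. Hence $|1-e^{i\omega}|^{2n}\Psi_0$ is a nonnegative cosine polynomial of degree below $n$. By the Fej\'er--Riesz theorem, it equals $|f(e^{i\omega})|^2$ for a real polynomial $f$ of degree below $n$, as required.

\emph{Step 2: the sum over aliases.} The functions $U_k=\im\psi_k$ also satisfy the recurrences \eqref{eq:up}--\eqref{eq:sq}. Write $U_0=\sin M\theta=\sin\theta\;P(\cos\theta)$, where $P$ has degree $M-1$ and is even or odd. By \eqref{eq:up}, $U_k$ is a multiple of $\sin^{k+1}\theta\;P^{(k)}(\cos\theta)$. In particular, all boundary terms below vanish.

Integrating $(U_kU_{k-1})'=\gamma_k(U_k^2-U_{k-1}^2)$ gives $\av{U_k^2}=\av{U_{k-1}^2}$. Next, multiply \eqref{eq:sq} for $U_k$ by $x$ and integrate by parts, using $x'=-T$ and $x^2=T-1$. This gives
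\[
(2k+1)\av{TU_k^2}=(2k-1)\av{TU_{k-1}^2}=\dots=\av{TU_0^2}=M .
\]
Now $TU_n^2$ is a nonnegative trigonometric polynomial in $\omega$ of degree at most $M-1$. Its values at the $M$ points $2\pi j/M$ therefore sum to $M^2/(2n+1)$. For $1\le j\le M-1$ we have $e^{iM\theta}=\pm1$ at these points, so $\Psi_0=TU_n^2$ there. This proves the first part of \eqref{eq:target}.

\emph{Step 3: the modulus of $Y$.} By parity, $|Y_k|^2=\sum_{j=0}^ka_{k,j}T^j$. Since $T'=-2xT$, \eqref{eq:sq} gives $(k-j)a_{k,j}=(k+j)a_{k-1,j}$ for $j<k$. Combining this with the leading coefficients, we find
\[
a_{n,j}=\binom{n+j}{2j}\prod_{l=1}^j\frac{(2l-1)^2}{M^2-l^2},\qquad
\frac{a_{n,j}}{a_{n,j-1}}=\frac{2j-1}{2j}\cdot\frac{(n+j)(n+1-j)}{M^2-j^2}\le\frac{(n+1)^2-j^2}{M^2-j^2}\le\frac{(n+1)^2}{M^2}.
\]
Since $a_{n,0}=1$, the function $\rho=1-|Y|^{-2}$ satisfies
\begin{equation}\label{eq:rho}
0<\rho<1,\qquad\rho\le(n+1)^2T/M^2 .
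\end{equation}
For any complex $x_0$, the Poisson formula gives
\[
\av{\log|x-x_0|}=\log\big|\re x_0+i(1+|\im x_0|)\big|\ge\log|x_0+i| .
\]
Apply this to the linear factors of $Y$. The recurrence gives $Y(-i)=\prod_{l\le n}i(M+l)/\gamma_l$, so
\begin{equation}\label{eq:mahler}
\av{\log|Y|^2}\ge\log|Y(-i)|^2=L(n,M).
\end{equation}

\emph{Step 4: the phase of $Y$.} Let $\chi(\theta)$ be a continuous argument of $Y$. The identity $\im(\bar\psi_n\psi_n')=M$ means that $\chi'=-M\rho<0$. Each linear factor of $Y$ changes $\chi$ by $\pm\pi$ over $(0,\pi)$. Hence $\chi$ decreases by $\ell\pi$ for an integer $\ell\le n$. Changing variables to $\chi$ and using $\int_0^\pi\log(4\sin^2\chi)\,d\chi=0$, we obtain
\begin{equation}\label{eq:phase}
\av\rho=\ell/M\le n/M,\qquad\av{\rho\log(4\sin^2\chi)}=0 .
\end{equation}

\emph{Step 5: conclusion.} Put $\Lambda=4(n+1)^2/(2n+1)>1$ and $Z=4\sin^2\chi/\Lambda$. We have $\Psi_0=T|Y|^2\sin^2\chi$. By \eqref{eq:rho} and the weighted arithmetic-geometric mean inequality,
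\[
1+\frac{2n+1}{M^2}\Psi_0\ \ge\ 1+\rho|Y|^2Z\ =\ |Y|^2(1-\rho+\rho Z)\ \ge\ |Y|^2Z^\rho .
\]
Take logarithms and average. By \eqref{eq:mahler} and \eqref{eq:phase}, the result is at least $L(n,M)-\frac nM\log\Lambda$. This is the second part of \eqref{eq:target}. \hfill$\blacksquare$

\end{document}
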